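\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\ep{\varepsilon}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\tr{{\rm tr}}
\def\Id{{\rm Id}}
\def\ent{{\rm ent}}
\def\la{\langle}
\def\ra{\rangle}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{examples}[theorem]{Examples}

\title{\large\bf LOG-CONCAVE MEASURES \\ WITH A PRESCRIBED CAMERON--MARTIN SPACE
\thanks{Key words: Quasi-invariant measures, hyperbolic (convex) measures,
Fisher information, mixed norms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Hilbert subspaces of a separable Fr\'echet space along which some
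probability measure is quasi-invariant are characterized by weighted volumes
of sections of a convex compact set. They are exactly the covariance spaces of
log-concave measures, and each of them is the full space of admissible shifts
of a log-concave measure. The proof uses the dimension free Poincar\'e
inequality for log-concave measures, established in recent preprints.
\end{abstract}


\section{Introduction}

An infinite dimensional space has no Lebesgue measure. A natural requirement
for a substitute is that its null sets be preserved by the shifts from a given
linear subspace. The problem of deciding which subspaces admit such a
quasi-invariant measure goes back to Gelfand and Sudakov. For Hilbert spaces
the answer is classical.

\begin{theorem}[cf. \cite{S}, \cite{X}, \cite{Y}]
Let a Hilbert space $H$ be continuously embedded in a separable Hilbert space
$E$. Some probability measure on $E$ is equivalent to all of its shifts by
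vectors of $H$, if and only if the embedding is Hilbert--Schmidt. In that case
the measure may be taken to be Gaussian.
\end{theorem}

In other spaces, Gaussian measures do not suffice. For instance, if
$a_j\downarrow0$, then $c_0$ carries a product measure which is
quasi-invariant along $\{h:\sum h_j^2/a_j^2<\infty\}$, while no Gaussian
measure has this property when $a_j$ decays slowly. The Gaussian case is
settled by Talagrand's majorizing measure theorem \cite{T}. For arbitrary
measures, necessary conditions and results for special spaces may be found in
\cite{X}, \cite{Y}, \cite{Bog}, but we are not aware of a general criterion.
We give one here.

The same criterion answers a question about Borell's hyperbolic measures
\cite{Bor}, which Bobkov and Melbourne \cite{BM} put in place of the Lebesgue
measure in order to carry localization over to infinite dimensions: which
covariances can a hyperbolic process with continuous paths have?

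Throughout, $E$ is a separable Fr\'echet space with dual $E'$. Measures are
Borel probability measures unless stated otherwise, and
$\mu_h(A)=\mu(A-h)$. Given $-\infty<\alpha\le0$, a measure $\mu$ is
$\alpha$-concave, if
$$
\mu\big((1-t)A+tB\big)\ \ge\
\big[(1-t)\mu(A)^\alpha+t\mu(B)^\alpha\big]^{1/\alpha}
$$
for all compact sets $A,B$ of positive measure and all $0<t<1$. The limit case
$\alpha=0$ defines the log-concave measures.

By a Hilbert subspace we mean a non-zero Hilbert space $(H,|\cdot|)$ which is
continuously embedded in $E$. It is necessarily separable. Put
$$
\sigma(\ell)=\sup\{\ell(h):h\in H,\ |h|\le1\},\qquad \ell\in E'.
$$
We call $H$ the covariance space of $\mu$, if $\Var_\mu(\ell)=\sigma(\ell)^2$
for all $\ell$. For a Gaussian measure, this is also the space of admissible
shifts. For log-concave measures, the link may be lost completely: Ambrosio,
Gennaioli, Savar\'e and Shaposhnikov \cite{AGSS} constructed a non-degenerate
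one which is singular to each of its non-zero shifts.

To state the criterion, let $K\subset E$ be a symmetric convex set whose
finite dimensional sections are compact. Take orthonormal vectors
$e_1,\dots,e_n\in H$ and weights $w_1\ge\dots\ge w_n>0$ with sum 1. Starting
from $N_0(x)=1_K(x_1e_1+\dots+x_ne_n)$, integrate out one variable at a time:
\begin{equation}\label{N}
N_j(x_{j+1},\dots,x_n)=
\Big(\int_\R N_{j-1}(x_j,\dots,x_n)^{1/w_j}\,dx_j\Big)^{w_j}.
\end{equation}
The number $N_n$ is a mixed norm of the indicator function, and we call it a
weighted volume of $K$. For equal weights, it is the $n$-th root of the volume
of the section. Define
$$
r(K)=r_H(K)=\inf N_n,
$$
where the infimum runs over all $n$, all orthonormal systems and all weights.
Note that $r(tK)=t\,r(K)$ for $t>0$.

\begin{theorem}\label{main}
For a Hilbert subspace $H$ of a separable Fr\'echet space $E$, the following
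properties are equivalent.

\smallskip
$a)$ There is a measure $\mu$ on $E$ which is not singular to $\mu_h$ for any
$h\in H$.

$b)$ For some $\alpha>-\infty$ and $c>0$, there is an $\alpha$-concave measure
$\mu$ on $E$ such that
$\mu\{x:|\ell(x)|<c\,\sigma(\ell)\}\le\frac12$ for all $\ell\in E'$.

$c)$ $r_H(K)>0$ for some symmetric convex compact set $K\subset E$.

$d)$ There is an even log-concave measure $\mu$ on $E$ with covariance space
$H$, such that $\mu_h$ is equivalent to $\mu$ for $h\in H$, and is singular to
$\mu$ for $h\notin H$.
\end{theorem}

Property $b)$ holds for the covariance space of any log-concave measure. So,
even if such a measure has no admissible shifts, another log-concave measure
with the same covariance obeys the Cameron--Martin theorem. There is also no
loss in considering Hilbert subspaces only.

\begin{corollary}\label{baire}
Let $D\neq\{0\}$ be a Banach space, or any Baire topological vector space,
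continuously embedded in $E$. Some measure on $E$ is non-singular to all of
its shifts by vectors of $D$, if and only if $D$ lies in a Hilbert subspace
satisfying $c)$. In that case, some log-concave measure is equivalent to all
of these shifts.
\end{corollary}

Behind Theorem \ref{main} is a quantitative statement about a single set $K$.
We write $I_\mu(h)$ for the Fisher information of $\mu$ in the direction $h$
(cf. Section 2).

\begin{theorem}\label{quant}
There is an absolute constant $C$ such that the following holds for every
Hilbert subspace $H$ and every symmetric convex compact set $K$ in $E$.

\smallskip
$a)$ If $K$ carries a measure with $I_\mu(h)\le|h|^2$ for all $h\in H$, then
$r(K)\ge1$.

$b)$ If $K$ carries a log-concave measure with
$\Var_\mu(\ell)\ge\sigma(\ell)^2$ for all $\ell\in E'$, then $r(K)\ge1/C$.

$c)$ If $r(K)\ge C$, then $K$ carries an even log-concave measure with
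covariance space $H$ and with $I_\mu(h)\le50\,|h|^2$ for all $h\in H$.
\end{theorem}

Volumes have long been used to estimate the size of Gaussian processes
\cite{D}, \cite{MP}, as well as in vector balancing \cite{DNTT}, where they
give answers up to logarithmic factors. Ordinary volumes would lose a
logarithm here as well (Examples \ref{ex}). The unequal weights are what makes
the criterion exact.

We rely on the solution of the Kannan--Lov\'asz--Simonovits problem, recalled
as Theorem \ref{kls}. It enters only once, through the Stein kernels of
Courtade, Fathi and Pananjady \cite{CFP}. The use of Stein kernels to
represent the score of a sum appears in \cite{NPS}. The closest finite
dimensional work known to us is by Colbrook and Stepaniants \cite{CS}, who
derive a reverse Faber--Krahn inequality from the decay of the total Fisher
information under convolutions. In infinite dimensions one has to control
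every direction separately, while keeping the measure on a fixed set.

Section 2 collects the facts we need about Fisher information and log-concave
measures. In Section 3, smooth measures are produced by means of random
geometric series. Section 4 contains the main step, which relates information
to weighted volumes in $\R^n$. Theorems \ref{quant} and \ref{main} are proved
in Sections 5 and 6, and Section 7 treats Banach spaces and random processes.


\section{Information along a direction}

Test functions are those of the form $g=\varphi(\ell_1,\dots,\ell_n)$, where
$\ell_i\in E'$ and $\varphi$ is smooth and bounded together with its
derivatives. For a measure $\mu$ and $h\in E$, put
\begin{equation}\label{I}
I_\mu(h)=\sup_g\int(2\,\partial_hg-g^2)\,d\mu .
\end{equation}
This quantity is finite, if and only if there is a score
$\beta_h\in L^2(\mu)$ such that $\int\partial_hg\,d\mu=\int\beta_h\,g\,d\mu$
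for all $g$. The score has mean zero, it is linear in $h$, and
$I_\mu(h)=\int\beta_h^2\,d\mu$. For a random vector $X$ with law $\mu$ we also
write $I_X$. By \eqref{I}, if $\E\,\partial_hg(X)=\E\,Bg(X)$ for a random
variable $B$ and all $g$, then $I_X(h)\le\E B^2$.

\begin{lemma}\label{basic}
$a)$ $I_\mu(h)$ is lower semicontinuous in $h$ and in $\mu$ $($for weak
convergence$)$, and is convex with respect to mixtures of measures.

$b)$ $I_{X+Y}(h_1+h_2)\le I_X(h_1)+I_Y(h_2)$ for independent $X$ and $Y$.

$c)$ If $I_\mu(h)<\infty$, then $|\mu_h(A)-\mu(A)|^2\le I_\mu(h)$ for Borel
sets $A$. If also $\mu$ has compact support, then
$\ell(h)^2\le I_\mu(h)\,\Var_\mu(\ell)$ for $\ell\in E'$.

$d)$ Let $\Pi$ be a continuous projection onto a finite dimensional subspace
$F$, and let $\mu^y$ be the conditional law of $\Pi X$ given $Y=X-\Pi X=y$.
Then $\E\,I_{\mu^Y}(h)\le I_X(h)$ for $h\in F$.
\end{lemma}

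\begin{proof}
These facts are standard, cf. \cite{Bog}. Part $a)$ is read off from
\eqref{I}. For $b)$, take for $B$ the sum of the two scores. For $c)$,
integrate $\frac{d}{dt}\int g(x+th)\,d\mu=\int\beta_h(x)g(x+th)\,d\mu$ over
$0<t<1$, and use $\ell(h)=\int\beta_h\,\ell\,d\mu$. For $d)$, test the score
against $\varphi(\Pi x)\,\psi(x-\Pi x)$, with $\varphi$ in a countable
$C^1$-dense subset of $C_c^\infty(F)$. This shows that $\beta_h(\cdot+y)$ is a
score of $\mu^y$ for almost all $y$.
\end{proof}

On $\R^n$, the information is finite in all directions exactly when
$\mu=u^2dx$ with $0\le u\in W^{1,2}(\R^n)$. Then
$I_\mu(h)=4\int(\partial_hu)^2dx=\la J(\mu)h,h\ra$, where $J(\mu)$ is the
information matrix. On the line, a density $f$ with information $I$ satisfies
\begin{equation}\label{max}
\max f\ \le\ \frac12\int|f'|\ \le\ \frac12\,\sqrt I .
\end{equation}

Log-concavity is preserved by affine images, convolutions and weak limits
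\cite{Bor}. A measure on $\R^n$ is isotropic, if it has mean zero and
covariance matrix $\Id$. We need two deeper results.

\begin{theorem}[\cite{BKL}, Theorem 1.1]\label{kls}
There is an absolute constant $P\ge1$ such that
$\Var_\mu(g)\le P\int|\nabla g|^2d\mu$ for every isotropic log-concave measure
$\mu$ on $\R^n$ and every locally Lipschitz $g\in L^2(\mu)$.
\end{theorem}

The proof in \cite{BKL} builds on a criterion of Song and Zhang. For a
concurrent proof and further references, see \cite{BK}.

\begin{theorem}[\cite{BL}, Theorem 6.1]\label{bl}
If $V$ is a convex function on $\R^n$, the positive first Dirichlet
eigenfunction of $-\Delta+V$ on a bounded open convex set is log-concave.
\end{theorem}


\section{Smoothing by geometric series}

Convex combinations of independent copies of a random vector stay in any
convex compact set which carries it. We show in two situations that geometric
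weights make such a combination smooth.

\begin{proposition}\label{smooth}
Let $\mu$ be a log-concave measure on a convex compact set $K\subset E$. There
is a measure $\nu$ on $K$ such that $I_\nu(h)\le32P$ for every $h$ satisfying
$\ell(h)^2\le\Var_\mu(\ell)$ for all $\ell\in E'$.
\end{proposition}

\begin{proof}
Let $X_0,X_1,\dots$ be independent with law $\mu$. Put
$$
\lambda=1-\frac1{4P},\qquad S=\sum_{k\ge0}\lambda^kX_k,
$$
and let $\nu$ be the law of $(1-\lambda)S$. A test function involves finitely
many functionals, so we may assume that $E=\R^n$. The hypothesis forces $h$ to
be parallel to the affine hull of the support. After an affine change of
variables, $\mu$ is isotropic and $|h|\le1$.

For $a\in\R^n$ and smooth $g$, Theorem \ref{kls} gives
$|\int\la a,x\ra\,g\,d\mu|\le\sqrt P\,|a|\,\|\nabla g\|_{L^2(\mu)}$. As in
\cite{CFP}, Riesz's theorem, applied in the closure of the space of gradients,
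provides a matrix field $\tau$ with
\begin{equation}\label{stein}
\int\la a,x\ra\,g\,d\mu=\int\la\tau a,\nabla g\ra\,d\mu,\qquad
\int|\tau a|^2d\mu\le P|a|^2 .
\end{equation}
Linear functions $g$ show that $\int\tau\,d\mu=\Id$. Hence
$\int|a-\frac1P\tau a|^2d\mu\le(1-\frac1P)|a|^2$. Define
$$
a_0=h,\qquad a_{k+1}=a_k-\tfrac1P\,\tau(X_k)\,a_k .
$$
Then $a_k$ depends only on $X_0,\dots,X_{k-1}$, and
$\E|a_k|^2\le(1-\frac1P)^k$. Apply \eqref{stein} to $X_k$, with all other
summands fixed:
$$
\E\,\la a_k,X_k\ra\,g(S)=P\lambda^k\,\E\,\la a_k-a_{k+1},\nabla g(S)\ra .
$$
Dividing by $P\lambda^k$ and summing over $k$, we get
$$
\E\,\partial_hg(S)=\E\,Bg(S),\qquad
B=\frac1P\sum_{k\ge0}\lambda^{-k}\la a_k,X_k\ra .
$$
The terms of the last series are orthogonal, and
$(1-\frac1P)\lambda^{-2}\le1-\frac1{2P}$. So it converges in $L^2$, with
$\E B^2\le2/P$. Finally, $I_\nu(h)=(1-\lambda)^{-2}I_S(h)\le32P$.
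\end{proof}

The second statement needs no convexity of the measure. Its proof uses the
classical device of splitting a smooth component off a convolution power.
Denote by $\mu\wedge\mu'$ the largest common minorant of two measures, and by
$\|\mu\wedge\mu'\|$ its mass.

\begin{proposition}\label{overlap}
Let $\delta>0$, and let $\mu$ be a measure on a convex compact set
$K\subset E$. There are a measure $\nu$ on $K$ and a constant $C_\delta$ such
that $I_\nu(h)\le C_\delta$ for every $h$ satisfying
$\|\mu\wedge\mu_{th}\|\ge\delta$ for all $0\le t\le1$.
\end{proposition}

\begin{proof}
Fix such an $h\ne0$, and parametrize the lines parallel to $h$ so that $h$ has
length one. All the constants chosen below depend on $\delta$ only.

\smallskip
{\it Step} 1. Let $\omega$ be the uniform measure on $[0,h]$. By convexity of
the total variation norm, $\mu\wedge(\mu*\omega)$ has mass at least $\delta$.
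Disintegrate $\mu$ into conditional measures $\mu^y$ on the lines. On a cell
$[i,i+1)$, $i\in\mathbb Z$, the density of $\mu^y\wedge(\mu^y*\omega)$ is at
most $b_i=\mu^y[i-1,i+1)$, and $\sum_ib_i=2$. Discard the cells on which this
density has integral at most $\delta b_i/4$. The total mass lost is at most
$\delta/2$. Hence $\mu\ge\frac\delta2\,\mu'$, where $\mu'$ is a mixture of
probability densities bounded by $L=4/\delta$, each living on a unit segment
parallel to $h$.

\smallskip
{\it Step} 2. Let $f$ be such a density and $|\xi|\ge1$. For any phase $\phi$,
the points $t$ of a unit segment for which $\xi t-\phi$ is within
$\frac1{10L}$ of $2\pi\mathbb Z$ form a set of length at most $\frac1{2L}$.
Therefore
$$
|\widehat f(\xi)|\le\theta=\tfrac12\big(1+\cos\tfrac1{10L}\big)<1 .
$$
Also, $\int|\widehat f|^2\le2\pi L$. Choose $m\ge3$ with
$2L\theta^{m-2}\le\frac1{4m}$. A convolution $q$ of any $m$ such densities is
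continuous, and $q(t_0)\ge1/m$ at some point $t_0$. By Fourier inversion,
splitting the integral at $|\xi|=1$,
$$
|q(t)-q(t_0)|\le|t-t_0|+2L\theta^{m-2}.
$$
Thus $q\ge\frac1{2m}$ on at least one interval $[\frac j{4m},\frac{j+1}{4m}]$,
$j\in\mathbb Z$; we select the first one. Let $\kappa$ be the measure on
$\R h$ with density $8m\sin^2(4\pi mt)$ on $[0,\frac1{4m}]$. Its information
$I_0=I_\kappa(h)$ is finite and depends on $m$ only. We have shown that, for
some measures $\pi_1$ and $\pi_2$,
\begin{equation}\label{split}
\mu^{*m}=p\,(\pi_1*\kappa)+(1-p)\,\pi_2,\qquad p=\frac{(\delta/2)^m}{16m^2}.
\end{equation}

\smallskip
{\it Step} 3. Let $Y_k$ be independent with law $\mu^{*m}$, let
$\lambda=\sqrt{1-p/2}$, and put $S=\sum_{k\ge0}\lambda^kY_k$. Condition on the
first index $k$ for which $Y_k$ is drawn from the first component in
\eqref{split}. By Lemma \ref{basic} $a)$--$b)$,
$$
I_S(h)\le I_0\sum_{k\ge0}p\,(1-p)^k\lambda^{-2k}<\infty .
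$$
The law $\nu$ of $\frac{1-\lambda}mS$ is carried by $K$ and does not depend on
$h$.
\end{proof}


\section{Weighted volumes and entropy}

In this section $H=E=\R^n$, and $K$ is a symmetric convex body. We write
$\ent$ for the differential entropy, and $X_{>j}=(X_{j+1},\dots,X_n)$ for the
last coordinates of $X$ in a given orthonormal basis.

\begin{lemma}\label{entropy}
Let $w_1\ge\dots\ge w_n>0$ have sum $1$. If a random vector $X$ in $K$ has a
density, and the entropies below are finite, then
$$
\sum_{j=1}^nw_j\,\ent(X_j\,|\,X_{>j})\le\log N_n .
$$
Equality is attained by a log-concave random vector in $K$.
\end{lemma}

\begin{proof}
By \eqref{N}, $p_j=(N_{j-1}/N_j)^{1/w_j}$ is a probability density in $x_j$,
wherever $N_j>0$. Comparing it with the conditional density of $X_j$ by means
of Gibbs' inequality, we obtain
$$
w_j\,\ent(X_j\,|\,X_{>j})+\E\log N_{j-1}\le\E\log N_j .
$$
Since $\E\log N_0=0$ and the functions $N_j$ are bounded, all terms are
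finite, and it remains to add these inequalities. They turn into equalities
when $X$ has the density
$$
\prod_{j=1}^np_j=N_n^{-1/w_n}\,1_K\prod_{j=1}^{n-1}
N_j^{\,1/w_{j+1}-1/w_j}.
$$
Each $N_j$ is log-concave by Pr\'ekopa's theorem, and the exponents in the
last product are non-negative. So this density is log-concave.
\end{proof}

Let $\Lambda=\Lambda(K)$ be the least number such that $J(\mu)\le\Lambda\,\Id$
for some measure $\mu$ on $K$. By weak compactness and Lemma \ref{basic}, the
minimum is attained, and $0<\Lambda<\infty$.

\begin{theorem}\label{finite}
For every symmetric convex body $K$ in $\R^n$,
$$
4\ \le\ \Lambda(K)\,r(K)^2\ \le\ C_0=2^{10}\pi e^3P .
$$
\end{theorem}

For the lower bound with a constant 4 we need a small argument about sections,
so we begin with the upper bound, which is the essential one.

\begin{proof}[Proof of the upper bound]
{\it Step} 1: {\it choice of the weights.} The symmetric matrices $A$ such
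that $A\ge J(\mu)$ for some $\mu$ on $K$ form a convex set. It does not meet
the open convex set $\{A<\Lambda\,\Id\}$. By separation, there is a matrix
$\rho\ge0$ with trace one such that
\begin{equation}\label{dual}
\tr\,\rho J(\mu)\ge\Lambda
\end{equation}
for all measures $\mu$ on $K$ with finite information. Let
$w_1\ge\dots\ge w_m>0$ be the non-zero eigenvalues of $\rho$, with orthonormal
eigenvectors $e_1,\dots,e_m$. Let $\Pi_k$ be the orthogonal projection onto
$F_k={\rm span}(e_1,\dots,e_k)$. With $w_{m+1}=0$,
\begin{equation}\label{abel}
\rho=\sum_{k=1}^m(w_k-w_{k+1})\,\Pi_k .
\end{equation}

{\it Step} 2: {\it a restriction on covariances.} Let $\Sigma$ be the
covariance matrix of an arbitrary log-concave measure on $K$, possibly
degenerate. We claim that
\begin{equation}\label{resolvent}
\tr\,\rho\,(\Id+t\Sigma)^{-1}\ge(1-\ep)^2,\qquad
t=\frac{\ep^2\Lambda}{32P},\quad0<\ep<1 .
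\end{equation}
By Proposition \ref{smooth} and the Cauchy--Schwarz inequality, there is a
random vector $Y$ in $K$ with $I_Y(\Sigma u)\le32P\la\Sigma u,u\ra$ for all
$u$. Take an independent vector $X_*$ in $K$ with $J(X_*)\le\Lambda\,\Id$, and
put $Z=(1-\ep)X_*+\ep Y\in K$. Given $h$, write $h=u+t\Sigma u$. By Lemma
\ref{basic} $b)$,
$$
I_Z(h)\le\frac{\Lambda|u|^2}{(1-\ep)^2}+\frac{32Pt^2}{\ep^2}\la\Sigma u,u\ra
\le\frac\Lambda{(1-\ep)^2}\,\big\la(\Id+t\Sigma)^{-1}h,h\big\ra .
$$
Now \eqref{resolvent} follows from \eqref{dual}.

\smallskip
{\it Step} 3: {\it the vector of maximal weighted entropy.} Let $X$ be the
log-concave vector of Lemma \ref{entropy} for the body $K\cap F_m$, the basis
$(e_j)$ and the weights $(w_j)$. Let $\Sigma$ be its covariance. Denote by
$\Sigma_k$ the covariance of what remains of $(X_1,\dots,X_k)$ after linear
regression on $X_{>k}$. It is a positive definite operator on $F_k$, and its
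extension by zero satisfies $\Sigma_k\le\Sigma$. If $s_{k1},\dots,s_{kk}$ are
its eigenvalues, then
$$
\eta=\sum_{k=1}^m(w_k-w_{k+1})\sum_{i=1}^k\delta_{s_{ki}}
$$
is a probability measure on $(0,\infty)$. Gaussian laws maximize the entropy
for a given covariance, so
$$
\sum_{j\le k}\ent(X_j|X_{>j})=\ent(X_1,\dots,X_k\,|\,X_{>k})
\le\frac12\sum_{i\le k}\log(2\pi e\,s_{ki}).
$$
Multiply by $w_k-w_{k+1}$ and sum over $k$. By the choice of $X$,
\begin{equation}\label{logr}
\log r(K)\le\frac12\int\log(2\pi e\,s)\,d\eta(s).
\end{equation}

{\it Step} 4: {\it a tail bound for $\eta$.} Since
$(\Id+t\Sigma)^{-1}\le(\Id+t\Sigma_k)^{-1}$, the relations \eqref{abel} and
\eqref{resolvent} give
$$
1-2\ep\ \le\ \int\frac{d\eta(s)}{1+ts}\ \le\ 1-\frac12\,\eta\{s\ge1/t\}.
$$
In terms of $\xi=(\Lambda s/32P)^{1/2}$, this says that
$\eta\{\xi\ge u\}\le4/u$ for all $u>1$. Consequently,
$$
\int\log\xi\,d\eta\le\log4+\int_0^\infty\eta\{\xi\ge4e^v\}\,dv\le\log(4e).
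$$
Together with \eqref{logr}, this yields
$r(K)^2\le2\pi e\cdot16e^2\cdot32P/\Lambda$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $X\in K$ have $J(X)\le\Lambda\,\Id$. Fix orthonormal $e_1,\dots,e_m$ with
span $F$, and weights $w_1,\dots,w_m$. Complete $(e_j)$ to an orthonormal
basis. The vector $(X_j,\dots,X_n)$ has information at most $\Lambda$ along
$e_j$. By Lemma \ref{basic} $d)$, the bound \eqref{max} and Jensen's
inequality,
$$
\ent(X_j\,|\,X_{>j})\ge\log\big(2/\sqrt\Lambda\big).
$$
For $y\in F^\perp$, let $N(y)$ be the weighted volume of the section
$(K-y)\cap F$, with the given basis and weights. Adding the first $m$ Gibbs
inequalities in the proof of Lemma \ref{entropy}, we get
$\E\log N(X_{>m})\ge\log(2/\sqrt\Lambda)$. The function $N$ is even and
log-concave, hence it is largest at the origin. So $N(0)\ge2/\sqrt\Lambda$.
\end{proof}


\section{Ground states and proof of Theorem \ref{quant}}

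The next step turns a smooth measure into a log-concave one and adjusts its
covariance.

\begin{proposition}\label{ground}
If a symmetric convex body $K\subset\R^n$ carries a measure with $J\le\Id$,
then $100K$ carries an even isotropic log-concave measure with $J\le50\,\Id$.
\end{proposition}

\begin{proof}
For a measure $\nu$ on $2K$ with finite information, put
$Q(\nu)=J(\nu)+\int x\otimes x\,d\nu$.

\smallskip
{\it Step} 1. Let $X\in K$ have $J(X)\le\Id$, let $G$ be an independent
standard normal vector, and let $X'$ be a conditionally independent copy of
$X$ given $X+G$. Then $X-X'\in2K$, and
$$
\E\,\la X-X',h\ra^2=2\,\E\,\Var\big(\la X,h\ra\,|\,X+G\big)\le2|h|^2 .
$$
The conditional law of $X$ has the score $\beta_h(X)-\la G,h\ra$, whose second
moment is at most $2|h|^2$. By Lemma \ref{basic} $a)$--$b)$, the law of $X-X'$
has $Q\le4\,\Id$.

\smallskip
{\it Step} 2. Choose an integer $p\ge2$ with $4n^{1/p}\le5$. By weak
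compactness and lower semicontinuity, $\tr\,Q(\nu)^p$ attains its minimum at
some $\nu$. By Step 1, $Q(\nu)\le5\,\Id$. For any competitor $\nu'$ and
$0<t<1$,
$$
Q\big((1-t)\nu+t\nu'\big)\le(1-t)Q(\nu)+tQ(\nu').
$$
The function $\tr\,Q^p$ is monotone in $Q\geq 0$. Letting $t\to0$, we conclude
that $\nu$ also minimizes $\tr\,\rho\,Q(\cdot)$, where $\rho=Q(\nu)^{p-1}$ is
positive definite. In other words, $\nu=u^2dx$, where $u\geq 0$ minimizes
$$
\int\big(4\la\rho\nabla u,\nabla u\ra+\la\rho x,x\ra\,u^2\big)\,dx
$$
among the functions in $W^{1,2}_0({\rm int}\,2K)$ with $\int u^2=1$. After a
linear change of variables, $u$ is an eigenfunction as in Theorem \ref{bl}.
Thus $\nu$ is log-concave. It is even, since the first eigenvalue is simple.
By Lemma \ref{basic} $c)$, $\Cov(\nu)\ge J(\nu)^{-1}\ge\frac15\,\Id$.

\smallskip
{\it Step} 3. Shrinking by the factor $\sqrt{10}$ and changing variables, we
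obtain the following. If a symmetric convex body carries a measure with
$J\le R^{-1}$, where $R$ is positive definite, then it carries an even
log-concave measure with
$$
\tfrac1{50}R\le\Cov\le\tfrac12R,\qquad J\le50R^{-1}.
$$
Put $R_0=\Id$. If $0<R_k\le(0.98)^k\,\Id$, then $(0.99)^kK$ carries a measure
with $J\le R_k^{-1}$. Let $Y_k\in(0.99)^kK$ be a corresponding even
log-concave vector, and put $R_{k+1}=R_k-\Cov(Y_k)$. Then
$0<R_{k+1}\le0.98\,R_k$, so the construction continues. For independent $Y_k$,
the sum $\sum_kY_k$ lies in $100K$, has covariance $\Id$, and its information
matrix does not exceed $J(Y_0)\le50\,\Id$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{quant}]
$a)$ Let $F$ be a finite dimensional subspace of $H$, and let $\mu^y$ be as in
Lemma \ref{basic} $d)$. The difference of two independent samples from $\mu^y$
lies in $2K\cap F$. Averaging its law over $y$, we obtain a measure on
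$2K\cap F$ with $J\le\Id$. In particular, this set is a body in $F$. By
Theorem \ref{finite}, $r_F(2K\cap F)\ge2$. Since $F$ is arbitrary, $r(K)\ge1$.

$b)$ By Proposition \ref{smooth}, part $a)$ applies to $\sqrt{32P}\,K$.

$c)$ Take $C=100\sqrt{C_0}$. Let $F_n$ be an increasing sequence of finite
dimensional subspaces with dense union in $H$. By Theorem \ref{finite},
$\Lambda(\frac1{100}K\cap F_n)\le1$. Proposition \ref{ground} provides even
log-concave measures $\mu_n$ on $K\cap F_n$, which are isotropic in $F_n$ and
have $J(\mu_n)\le50\,\Id$. As $K$ is compact and metrizable, a subsequence
converges weakly to an even log-concave measure $\mu$ on $K$. For $\ell\in E'$,
the integral $\int\ell^2d\mu_n$ is the squared norm of the restriction of
$\ell$ to $F_n$. Hence $\int\ell^2d\mu=\sigma(\ell)^2$. Lower semicontinuity
gives $I_\mu(h)\le50|h|^2$, first on $\bigcup F_n$ and then on $H$.
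\end{proof}


\section{Hyperbolic measures and proof of Theorem \ref{main}}

Negative values of $\alpha$ are handled by the familiar passage from a convex
function $V(x)$ to the homogeneous convex function $tV(y/t)$.

\begin{lemma}\label{hyper}
Under property $b)$ of Theorem \ref{main}, there are $c'>0$ and a compactly
supported log-concave measure $\nu$ such that
$\Var_\nu(\ell)\ge c'\sigma(\ell)^2$ for all $\ell\in E'$.
\end{lemma}

\begin{proof}
Decreasing $\alpha$ if necessary, let $\alpha=-1/d$ with $d>0$. Since $E$ is
complete, $\mu(K)\ge\frac9{10}$ for some symmetric convex compact set $K$. Let
$X$ have the law $\mu$ conditioned on $K$. It is $\alpha$-concave, and
\begin{equation}\label{spread}
\P\{|\ell(X)|\ge c\,\sigma(\ell)\}\ge\tfrac49,\qquad\ell\in E'.
\end{equation}

Let $\ell_1,\ell_2,\dots\in E'$ separate the points of $E$, and put
$T_n=(\ell_1,\dots,\ell_n)$. By Borell's characterization (cf. \cite{BM},
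Theorem 2.2), $T_nX$ has a density $V^{-(k+d)}$ on a $k$-dimensional convex
set, with $V$ positive and convex. Given $X$, let $\zeta>0$ have a density
proportional to $t^{k+d-1}e^{-tV(T_nX)}$. On the cone over that set, the
vector $(\zeta T_nX,\zeta)$ then has a density proportional to
\begin{equation}\label{cone}
t^{d-1}e^{-tV(y/t)}.
\end{equation}
By Pr\'ekopa's theorem, $\zeta$ has a density $t^{d-1}f(t)$ with $f$
log-concave. Multiplying $\zeta$ by a constant, we may assume that
$\P\{\zeta>1\}=\frac19$.

We claim that $\P\{\zeta<a\}\le\frac19$ for some $a=a(d)\in(0,\frac14)$.
Indeed, $f(t_1)\le B$ at some point $t_1\in[\frac14,\frac12]$, where
$1/B=\int_{1/4}^{1/2}t^{d-1}dt$. If $\P\{\zeta<a\}>\frac19$, then
$f(t_0)\ge AB$ at some point $t_0<a$, where $A=d/(9Ba^d)$. When $A\ge1$,
log-concavity gives $f(t)\le BA^{-(t-1/2)}$ for $t\ge1$. For small $a$, this
contradicts $\P\{\zeta>1\}=\frac19$.

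Now reweight the probability by the factor $\zeta1_{\{\zeta\le1\}}$, and let
$\nu_n$ be the resulting normalized law of $\zeta X$. It is carried by $K$.
The power $t^{d-1}$ in \eqref{cone} becomes $t^d$, so the image of $\nu_n$
under $T_n$ is log-concave. By \eqref{spread} and
$\P\{a\le\zeta\le1\}\ge\frac79$,
$$
\int\ell^2\,d\nu_n\ge\tfrac29\,a^3c^2\sigma(\ell)^2,\qquad\ell\in E'.
$$
Let $Y$ be distributed according to a weak limit point of $(\nu_n)$. It
satisfies the same bound, and all the vectors $T_nY$ are log-concave. Since
$(\ell_i)$ embeds $K$ affinely and homeomorphically in $\R^\infty$, the vector
$Y$ is log-concave (\cite{BM}, Section 2). Let $b\in K$ be its barycenter, and
let $U$ be independent of $Y$ and uniform on $[-1,1]$. Then $Y+Ub\in2K$ is
log-concave, and $\Var\,\ell(Y+Ub)\ge\frac13\,\E\,\ell(Y)^2$.
\end{proof}

\begin{lemma}\label{category}
Let $D$ be a Baire topological vector space continuously embedded in $E$.
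Suppose that $\mu$ is not singular to $\mu_h$ for any $h\in D$. Then there is
a measure $\nu$ on a symmetric convex compact set such that $I_\nu$ is bounded
on a neighborhood of zero in $D$.
\end{lemma}

\begin{proof}
The total variation norm is weakly lower semicontinuous. So the sets
$\{h\in D:\|\mu\wedge\mu_h\|\ge1/n\}$ are closed, and they cover $D$. One of
them contains $h_0+U$, where $U$ is a balanced neighborhood of zero. Let
$\widetilde\mu$ be the law of $X-X'$, for independent $X,X'$ with law $\mu$.
Writing
$$
X-X'+h=(X+h_0+h)-(X'+h_0),
$$
we see that $\|\widetilde\mu\wedge\widetilde\mu_h\|\ge n^{-2}$ for $h\in U$.
Condition $\widetilde\mu$ on a symmetric convex compact set of measure at
least $1-\frac14n^{-2}$. The overlaps remain at least $\frac12n^{-2}$, and
Proposition \ref{overlap} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{category} with $D=H$ and Theorem \ref{quant} $a)$ give
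$a)\Rightarrow c)$, after a dilation. In the same way, Lemma \ref{hyper} and
Theorem \ref{quant} $b)$ give $b)\Rightarrow c)$. The implication
$d)\Rightarrow a)$ is trivial. A log-concave density on the line with variance
$\sigma^2$ is bounded by $1/\sigma$. Hence every log-concave measure with
covariance space $H$ satisfies $b)$ with $c=\frac14$, and in particular
$d)\Rightarrow b)$.

It remains to derive $d)$ from $c)$. Let $(e_j)_{j\ge1}$ be an orthonormal
basis of $H$, and let $\gamma$ be the law of $\sum2^{-j}g_je_j$, where the
$g_j$ are independent standard normal variables. This measure has full support
in $H$. Consider on $H$ the equivalent norm
$$
|h|_1^2=\sum_j\frac{\la h,e_j\ra^2}{1-4^{-j}}\ \ge\ |h|^2 .
$$
By parts $c)$ and $a)$ of Theorem \ref{quant}, we have $r(K)>0$ for this norm
as well. By part $c)$ again, there is an even log-concave measure $\nu$ with
$$
\int\ell^2d\nu=\sum_j(1-4^{-j})\,\ell(e_j)^2,\qquad I_\nu(h)\le50\,|h|_1^2 .
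$$
Then $\mu=\nu*\gamma$ is even and log-concave, and has covariance space $H$.

For a Borel set $A$, the function $h\mapsto\nu(A-h)$ is continuous on $H$, by
Lemma \ref{basic} $c)$. Its integral over $\gamma$ is $\mu(A)$. So $\mu(A)=0$,
if and only if this function vanishes on all of $H$, a property which is
preserved when $A$ is shifted by a vector of $H$. Thus $\mu_h$ and $\mu$ are
equivalent for $h\in H$.

If $h\notin H$, then no bound $|\ell(h)|\le M\sigma(\ell)$ can hold on $E'$,
by Riesz's theorem. Choose $\ell_n$ with $\ell_n(h)=1$ and
$\sigma(\ell_n)\le2^{-n}$. Almost surely, $\ell_n\to0$ under $\mu$ and
$\ell_n\to1$ under $\mu_h$. Hence the two measures are singular.
\end{proof}

\begin{proof}[Proof of Corollary \ref{baire}]
Sufficiency and the last assertion are contained in Theorem \ref{main}. For
necessity, take the measure $\nu$ of Lemma \ref{category}, carried by $K$. Put
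$H=\{h\in E:I_\nu(h)<\infty\}$, with the Euclidean norm
$|h|=\|\beta_h\|_{L^2(\nu)}$. This space contains $D$. Its unit ball lies in
$K$, by Lemma \ref{basic} $c)$ and the Hahn--Banach theorem. It is complete,
since $E$ is complete and $I_\nu$ is lower semicontinuous. Finally,
$r_H(K)\ge1$ by Theorem \ref{quant} $a)$.
\end{proof}


\section{Banach spaces and random processes}

In a Banach space, the criterion can be stated without an auxiliary compact
set.

\begin{corollary}\label{banach}
Let $E$ be a separable Banach space with unit ball $B$, and let $H$ be an
infinite dimensional Hilbert subspace. The properties in Theorem \ref{main}
hold, if and only if
\begin{equation}\label{codim}
\sup\big\{r_{H_0}(B):\ H_0\subset H\ \text{closed, of finite codimension}\big\}
=\infty .
\end{equation}
\end{corollary}

\begin{proof}
Let $r_H(K)>0$ with $K$ compact, and let $\ep>0$. By compactness, there are
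finitely many functionals whose common kernel $E_0$ satisfies
$K\cap E_0\subset\ep B$. For $H_0=H\cap E_0$, we get
$\ep\,r_{H_0}(B)\ge r_H(K)$.

Conversely, $r$ can only increase when $H_0$ decreases. So \eqref{codim} gives
closed subspaces $H=H_0\supset H_1\supset\cdots$ of finite codimension, with
trivial intersection and with $r_{H_m}(B)\ge2^m$ for $m\ge1$. Take independent
even log-concave vectors $X_m$, isotropic in the finite dimensional spaces
$H_m\ominus H_{m+1}$. By Theorem \ref{quant} $c)$, they can be chosen so that
$\|X_m\|\le C2^{-m}$ for $m\ge1$. Their sum is log-concave with covariance
space $H$, so $b)$ holds.
\end{proof}

\begin{corollary}
Let $R$ be a continuous covariance function on a compact metric space $T$,
with infinite dimensional reproducing kernel space $H\subset C(T)$. Let
$-\frac12<\alpha\le0$. There exists a centered process with covariance $R$,
continuous paths and an $\alpha$-concave law, if and only if \eqref{codim}
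holds for the unit ball of $C(T)$. In particular, the answer does not depend
on $\alpha$.
\end{corollary}

\begin{proof}
Sufficiency follows from property $d)$. For necessity we may assume that
$\alpha<0$. If $m>0$ is a median of $|\ell|$, then
$\mu\{|\ell|\ge tm\}\le C_\alpha t^{1/\alpha}$ for $t>1$ (\cite{Bor}, cf. also
\cite{BM}). Since $1/\alpha<-2$, it follows that
$\sigma(\ell)=\|\ell\|_{L^2(\mu)}\le C_\alpha'\,m$. This is property $b)$.
\end{proof}

\begin{examples}\label{ex}
\quad

1. Equal weights are not enough. Let $K$ be the body
$\sum_{j=1}^L2^{-j}|y_j|\le1$, where $y_j\in\R^{4^j}$. By Theorem \ref{quant}
$c)$, it carries a log-concave vector with covariance $(r(K)/C)^2\,\Id$. The
$j$-th block of this vector has mean length at least $c\,2^jr(K)$. Therefore
$r(K)\le C'/L$.

On the other hand, let $4^m\le k<4^{m+1}$. By the Cauchy--Schwarz inequality,
$K$ contains the ellipsoid whose squared semi-axes in the $j$-th block are
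$\frac13\,4^j2^{-|j-m|}$. The product of the $k$ smallest of these numbers,
counted with multiplicity, is at least
$$
(4^m/3)^k\prod_{j<m}8^{-(m-j)4^j}\ \ge\ (k/96)^k .
$$
So ${\rm vol}_k(K\cap F)^{1/k}\ge c''$ for every subspace $F$ of every
dimension $k$. Here $c,C',c''$ are positive absolute constants, while $L$ is
of the order of the logarithm of the dimension.

\smallskip
2. Let $T=\{-1,1\}^{\mathbb N}$. For a word $v$ of length $j\ge0$, let
$\chi_v(t)=t_{j+1}$ if $t$ begins with $v$, and $\chi_v(t)=0$ otherwise. Given
$s_j>0$ with $\sum s_j^2<\infty$, let $H\subset C(T)$ have the orthonormal
basis $s_j\chi_v$. The properties in Theorem \ref{main} hold, if and only if
$\sum s_j<\infty$.

For sufficiency, take independent coefficients, uniform on $[-1,1]$. For
necessity, Theorem \ref{quant} provides a bounded random function $X$ with
$I_X(h)\le|h|^2$. Let $O_v$ and $M_v$ be the length and the midpoint of the
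smallest interval containing the values of $X$ on the cylinder $v$. Then
$$
O_v\ge\tfrac12\,(O_{v+}+O_{v-})+|M_{v+}-M_{v-}| .
$$
Adding $u\,s_j\chi_v$ to $X$ changes $M_{v+}-M_{v-}$ by $2us_j$. Hence
$\E\,|M_{v+}-M_{v-}|\ge s_j$, by Lemma \ref{basic} $d)$, \eqref{max} and
Jensen's inequality. By iteration, the mean oscillation of $X$ on $T$ is at
least $\sum s_j$. A continuous Gaussian process with this covariance would
require in addition that $\sqrt j\,s_j\to0$.
\end{examples}


\end{document}
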